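# Inversion of a working memory by untuned input: the role of synaptic time constants in the ring model

Claude

*Autonomous unpublished manuscript*

## Abstract

In ring models of visuospatial working memory, a direction is stored as the position of a bump of activity. An untuned input, identical for all neurons, can switch the bump off. We ask whether it can instead change the stored direction. We use the rate model of Suarez-Perez, Harish and Hansel, in which excitatory and inhibitory neurons receive the same input through cosine connectivity, and we allow general nondecreasing transfer functions with a threshold.

If the synaptic time constants satisfy $\tau_I\le\tau_E$, no untuned input can change the direction of a bump. If $\tau_I>\tau_E$, by any margin, and the net tuned gain is supercritical on one interval of inputs and subcritical elsewhere, then every stable bump can be inverted. One fixed waveform of finite duration moves it permanently from $\phi$ to $\phi+\pi$, for every $\phi$. When the transfer functions are linear at large inputs and an explicit inequality holds, this waveform can be purely excitatory. For every $\tau_I>\tau_E$ we also construct weakly nonlinear networks in which a single square pulse keeps, erases or inverts the memory, in arbitrarily many alternating bands of pulse duration. Finally, when excitation is a mixture of exponential currents, we show that the sharp threshold for protection under all transfer functions is the initial decay time of the total current.

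**Keywords:** Visuospatial working memory, ring attractor, switch-off, memory inversion, synaptic time constants, controllability

## Introduction

In an oculomotor delayed-response task, a monkey remembers the direction of a cue for a few seconds and then reports it with a saccade. Prefrontal neurons show direction-selective activity throughout the delay [1]. In a variant of the task, the saccade must be made in the opposite direction [2]. The standard model of the delay activity is a ring of bump attractors, with the cue encoded by the position of the bump [3, 4].

At the end of a trial the bump has to be removed, and this can be done by exciting all neurons equally [4, 5]. Suarez-Perez, Harish and Hansel [6] analyzed this switch-off in an excitatory–inhibitory ring with piecewise-linear transfer functions (TFs). They showed that a difference between the two TFs produces an effective saturation, which allows prolonged excitation to remove the bump. They also mapped the amplitudes and durations for which a brief pulse succeeds. Their maps distinguish two outcomes: the bump disappears or it survives. This raises a question. If a bump survives an untuned input, does it still represent the same direction?

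An untuned input carries no direction, and bumps are usually moved by spatially structured inputs or asymmetric couplings [7–9]. Symmetry, however, leaves one other possibility, a rotation by exactly $\pi$. Several earlier results are related to it. Slow negative feedback can destabilize stationary activity and produce oscillations or waves [10, 11]. An inhibitory bump can repel the excitatory one [12], and instabilities due to slow inhibition have recently been mapped for several interneuron types [13]. These works concern instabilities and fluctuations. The closest mechanism we know is that of Noest et al. [14], in which two adapting, competing populations alternate or repeat a percept when their common stimulus is interrupted. We know of no criterion for whether an untuned signal can change the content of a stable ring memory.

In this paper we derive such a criterion for the model of [6]. Under a condition on the TFs that holds for all the single-ring rate networks illustrated there, a stable bump can be inverted if and only if inhibition is slower than excitation. We then determine which directions can be reached from an arbitrary state, and we treat excitatory inputs, single pulses and mixtures of receptors. All results are analytical, and the proofs are in the Methods.

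## Results

### The rate model with untuned input

The synaptic activities $m_X(\theta,t)$, $X\in\{E,I\}$, obey

$$
\tau_X\,\partial_t m_X=-m_X+g_X(I),\qquad I=C+u(t)+J_E*m_E-J_I*m_I. \tag{1}
$$

Here $J_X(\theta)=J_0^X+J_1^X\cos\theta$, with all four coefficients positive. Convolutions and averages $\langle\cdot\rangle$ use the measure $d\theta/2\pi$. The untuned input $u$ is piecewise continuous. Throughout, each $g_X$ is nondecreasing, locally Lipschitz, zero below some threshold, and not identically zero.

**Order parameters.** Define the uniform and tuned currents

$$
x_0=J_0^E\langle m_E\rangle,\quad y_0=J_0^I\langle m_I\rangle,\quad x=J_1^E\langle m_Ee^{i\theta}\rangle,\quad y=J_1^I\langle m_Ie^{i\theta}\rangle .
$$

The total input is then

$$
I=a+|b|\cos(\theta-\arg b),\qquad a=C+u+x_0-y_0,\qquad b=x-y. \tag{2}
$$

The represented direction is $\arg b$. The *state* $S=(x_0,y_0,x,y)\in\mathbb R^2\times\mathbb C^2$ obeys a closed system, whose tuned part is

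$$
\tau_E\dot x=-x+p(a,|b|)\,b,\qquad \tau_I\dot y=-y+q(a,|b|)\,b, \tag{3}
$$

with real gains $p,q\ge0$. When $u=0$, convergence of the state implies convergence of the profiles $m_X$.

**Steady states.** A *bump* is a steady state with $u=0$ and $b\ne0$. Bumps come in rings

$$
B_\phi=(x_0^*,\,y_0^*,\,x^*e^{i\phi},\,y^*e^{i\phi}),\qquad x^*>y^*\ge0 .
$$

We write $a^*$ and $r^*=x^*-y^*$ for the corresponding values of $a$ and $|b|$.

The bumps are *stable* if, for every $\varepsilon>0$, all states close enough to $B_0$ converge with $u=0$ to some $B_\phi$ with $|\phi|<\varepsilon$. This holds when the linearization has a simple zero eigenvalue and all other eigenvalues have negative real part.

An input *inverts* the memory if it is bounded, has finite duration, and makes the network started at $B_\phi$ converge to $B_{\phi+\pi}$. By rotation symmetry, an input that does this for one $\phi$ does it for all.

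### Fast inhibition locks the stored direction

**Theorem 1.** *Let $\tau_I\le\tau_E$. For every initial state and every untuned input, as long as the solution exists,*

$$
b(t)=c_1(t)\,b(0)+c_2(t)\,y(0),\qquad c_1(t)>0,\quad c_2(t)\ge0 .
$$

*In particular, a network started at $B_\phi$ has $\arg b(t)=\phi$ at all times.*

The protection extends to imperfect bumps. If the tuned inhibition is misaligned with the total tuned input by a small angle, no untuned signal can move the memory by more than that angle. The rate-model time constants given in [6] all lie in this regime.

### Slow inhibition allows inversion

As in [6], let $F_1=J_1^Eg_E-J_1^Ig_I$. The critical slope for the stationary spatial instability of a homogeneous state is $F_1'=2$. We assume:

**(H)** There is an interval, possibly unbounded, such that $F_1'>2$ almost everywhere inside it and $F_1'<2$ almost everywhere outside it.

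This holds for the expansive and compressive parameter sets of [6] and for all three of its effective-saturation sets. In its acceleration difference model, for example, the successive slopes of $F_1$ are $0$, $3.9$ and $-6$.

**Theorem 2.** *Let $\tau_I>\tau_E$, assume (H), and let $B_\phi$ be a ring of bumps.*

1. *From a state $(x_0,y_0,x,y)$, untuned inputs can bring the network arbitrarily close to $B_\phi$ if and only if $e^{i\phi}$ lies in the real linear span of $x$ and $y$.*
2. *If the bumps are stable, some untuned input inverts the memory.*

Theorems 1 and 2 together show that, under (H), **a stable memory can be inverted by an untuned input if and only if $\tau_I>\tau_E$.**

Part 1 also applies when $x$ and $y$ are not collinear. However small their misalignment, their span is then the whole plane. An untuned input, chosen with knowledge of the state, can therefore place the memory arbitrarily close to any direction.

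**Mechanism.** While all neurons are silenced, a bump at $\phi=0$ leaves the trace

$$
b(t)=x^*e^{-t/\tau_E}-y^*e^{-t/\tau_I}.
$$

If $y^*>0$ and inhibition is slower, this trace changes sign. The reversed trace may be very small, and in a bistable network it would normally fade. The main task is to regrow it to the full bump using only untuned input. Condition (H) supplies, at every amplitude below $r^*$, an input level at which the trace is amplified.

### Inversion by excitation alone

The input in Theorem 2 may have either sign. Its negative part can often be supplied by the network itself.

**Theorem 3.** *Let $\tau_I>\tau_E$, assume (H), and let $B_\phi$ be a ring of stable bumps. Suppose that each $g_X$ has constant slope $\beta_X>0$ at large inputs, and that*

$$
\sqrt{\frac{J_0^E\beta_E}{\tau_E}}<\sqrt{\frac{J_0^I\beta_I}{\tau_I}}+\sqrt{\frac1{\tau_E}-\frac1{\tau_I}} . \tag{4}
$$

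*Then some input with $u(t)\ge0$ for all $t$ inverts the memory.*

A strong initial excitation builds up a surplus of uniform inhibition, which outlasts the recurrent excitation. Compensating this surplus only partly has the same effect as a negative input. The acceleration difference model of [6] has $J_0^E\beta_E=5$ and $J_0^I\beta_I=45$, so (4) holds at least for $1<\tau_I/\tau_E\le9$.

### Switching with a single pulse

The waveforms above have several stages. In suitable networks the protocol of [6], one square pulse of uniform excitation, is enough. We say that a pulse applied to $B_\phi$ *keeps* the memory if the network returns to $B_\phi$. It *erases* the memory if the network converges to the homogeneous state.

**Theorem 4.** *For every $\tau_I>\tau_E$ and every integer $n\ge1$, there are a network (1) and an amplitude $U>0$ with the following properties.*

1. *The connectivity profiles are positive. Both TFs are convex and piecewise linear, with one break above threshold. A stable homogeneous state coexists with a ring of stable bumps.*
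2. *There are $4n$ successive disjoint open intervals of durations on which a square pulse of amplitude $U$ has the outcomes keep, erase, invert, erase, repeated $n$ times.*
3. *Every sufficiently long pulse of amplitude $U$ erases the memory.*

These networks use effective saturation. They are weakly nonlinear and close to the drift instability. In this regime the signed bump amplitude moves like a lightly damped particle in a potential with three wells, corresponding to the bump, the baseline and the opposite bump. The pulse replaces the wells by a single central one, in which the particle swings until the pulse ends.

### Mixed excitatory receptors

Cortical excitation has a fast AMPA component and a slow NMDA component, and the inhibitory time constant can lie between the two. We therefore let

$$
m_E=\sum_j m_j,\qquad \tau_j\,\partial_tm_j=-m_j+f_j\,g_E(I),
$$

with finitely many charge fractions $f_j>0$ summing to one. The excitatory current has the waveform $K(t)=\sum_j(f_j/\tau_j)e^{-t/\tau_j}$. Its initial decay time is

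$$
\tau_{\rm eff}=-\frac{K(0)}{K'(0)}=\frac{\sum_jf_j/\tau_j}{\sum_jf_j/\tau_j^2}. \tag{5}
$$

**Theorem 5.** *If $\tau_I\le\tau_{\rm eff}$, then, whatever the TFs, a network started at $B_\phi$ has $\arg b(t)=\phi$ under every untuned input.*

*If $\tau_I>\tau_{\rm eff}$, then in any network with a ring of stable bumps, the TFs can be changed, only above an arbitrarily high input level, so that some untuned input inverts the memory. The bumps and their stability are unaffected by this change.*

The fast receptor dominates (5). Take the decay times of [4]: 2 ms for AMPA, 100 ms for NMDA and 10 ms for GABA. Protection for all TFs then requires NMDA to carry more than 99.5% of the excitatory charge. With the decay times used in [6] (5, 50 and 5 ms), every mixture is protected in this rate model.

## Discussion

### Relation to the drift instability

The steady states of (1) do not depend on the time constants. The condition against spontaneous drift found in [6] reads, in our notation, $\tau_I/\tau_E<x^*/y^*$. This bound is strictly greater than one. Moreover, a bump that is linearly stable at $\tau_I=\tau_E$ remains so when $\tau_I$ is slightly increased, and [6] reports stable bumps at equal time constants. For such a bump, inversion becomes possible at a parameter value where it undergoes no bifurcation. A stability analysis does not detect this threshold.

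### Interpretation of a failed switch-off

In [6], alternating bands of successful and failed switch-off appear in the spiking network, where they are traced to membrane dynamics. Theorem 4 shows that slow inhibition can produce bands in the rate model as well. In that case some of the failures are inversions. The mean rate and the bump amplitude do not distinguish these from retention, so a switch-off experiment should also decode the final direction.

Inversion could also be useful. A signal that conveys only the rule "respond in the opposite direction" can transform every stored cue, without a projection linking opposite preferred directions.

### Limits of the analysis

The proofs use cosine connectivity, a common input to both populations, and synapses without rise times or delays. We have not determined what replaces Theorem 2 when (H) fails, and we claim only sufficiency for (4). The converse part of Theorem 5 uses specially shaped TFs.

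The model is also noiseless. An inverting waveform tolerates small errors, because it ends inside an open basin. When $\tau_I$ is close to $\tau_E$, however, the reversed trace is very small, and we give no bound on the noise that it can withstand.

## Methods

### Rate model

For $r>0$, integration by parts gives

$$
\langle g(a+r\cos\theta)\cos\theta\rangle=r\,\langle g'(a+r\cos\theta)\sin^2\theta\rangle .
$$

Hence (3) holds with

$$
p(a,r)=J_1^E\langle g_E'(a+r\cos\theta)\sin^2\theta\rangle,\qquad q(a,r)=J_1^I\langle g_I'(a+r\cos\theta)\sin^2\theta\rangle .
$$

These gains are nonnegative, bounded on bounded sets, and continuous for $r>0$. We set them to zero at $r=0$. Each coordinate of the state relaxes, with time constant $\tau_E$ or $\tau_I$, toward the corresponding coordinate of the locally Lipschitz drive

$$
\mathcal F(a,b)=\big(J_0^E\langle g_E(I)\rangle,\ J_0^I\langle g_I(I)\rangle,\ pb,\ qb\big).
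$$

Put $\delta=1/\tau_E-1/\tau_I$. In the variables $(b,y)$, equation (3) becomes

$$
\dot b=\Big(\frac{p-1}{\tau_E}-\frac q{\tau_I}\Big)b-\delta y,\qquad \dot y=\frac{qb-y}{\tau_I}. \tag{6}
$$

With $w=\tau_Ex-\tau_Iy$ it also gives

$$
\dot w=\kappa b,\qquad \tau_E\tau_I\,\dot b=w-\nu b, \tag{7}
$$

where $\nu=\tau_E(1+q)-\tau_I(p-1)$ and

$$
\kappa(a,r)=p-q-1=\frac1{\pi r^2}\int\big(F_1'(I)-2\big)\sqrt{[r^2-(I-a)^2]_+}\;dI . \tag{8}
$$

At a bump, $\kappa(a^*,r^*)=0$.

Along a given trajectory, (3) is a linear system with real time-dependent coefficients. Its fundamental matrix is real and invertible, so **the real span of $x$ and $y$ is conserved.**

We also use the standard positivity property of cooperative linear systems. If the off-diagonal coefficients are nonnegative, the fundamental matrix has nonnegative entries and a positive diagonal. This follows by adding a large multiple of the identity to the coefficient matrix and expanding in the Picard series.

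**Proof of Theorem 1.** If $\delta\le0$, system (6) is cooperative, which gives the formula for $b(t)$. At $B_\phi$ we have $b(0)=r^*e^{i\phi}$ and $y(0)=y^*e^{i\phi}$, with $r^*>0$ and $y^*\ge0$. ∎

### Reachable states with slow inhibition

Write $S\rightsquigarrow S'$ if $S'$ lies in the closure of the set of states reachable from $S$. This relation is transitive, by continuous dependence on initial conditions. We use three operations.

- **Prescribing $a$.** We may choose $a$ as a function of time or as a Lipschitz function of the state. The input $u=a-C-x_0+y_0$, evaluated along the resulting trajectory, reproduces that trajectory in open loop.
- **Silencing.** A sufficiently negative $a$ makes the drive zero.
- **Mixing.** We may replace the drive by $\sigma_1(t)\mathcal F(a_1,b)+\sigma_2(t)\mathcal F(a_2,b)$, where the $\sigma_i\ge0$ are piecewise continuous and $\sigma_1+\sigma_2\le1$.

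Mixing is the usual relaxation of controls [15]. Alternate rapidly among $a_1$, $a_2$ and silence, with time fractions $\sigma_1$, $\sigma_2$ and $1-\sigma_1-\sigma_2$. The integrals of the switching indicators converge uniformly to those of the $\sigma_i$. Gronwall's inequality then gives uniform convergence of the trajectories on bounded time intervals. Thus $S\rightsquigarrow S'$ for every $S'$ on a mixed trajectory from $S$, and for every limit point of it.

In the rest of this subsection, $\delta>0$ and (H) holds.

**Lemma 1.** *There is a Lipschitz function $\hat a$ on $[0,r^*]$ such that $\hat a(r^*)=a^*$ and $\kappa(\hat a(r),r)>0$ for $0<r<r^*$.*

*Proof.* Since $\kappa(a^*,r^*)=0$, the interior of the interval in (H) meets $(a^*-r^*,a^*+r^*)$ in a nonempty proper subinterval $(a_0-r_0,a_0+r_0)$. Thus $0<r_0<r^*$ and $|a^*-a_0|\le r^*-r_0$. Set

$$
W_0=r_0^2-(I-a_0)^2,\qquad W_1=r^{*2}-(I-a^*)^2,\qquad W_\lambda=(1-\lambda)W_0+\lambda W_1 .
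$$

Then $W_\lambda=r_\lambda^2-(I-a_\lambda)^2$, where

$$
a_\lambda=(1-\lambda)a_0+\lambda a^*,\qquad r_\lambda^2=(1-\lambda)r_0^2+\lambda r^{*2}-\lambda(1-\lambda)(a^*-a_0)^2 .
$$

For $0\le\lambda<1$, consider the product

$$
\big(F_1'-2\big)\Big(\sqrt{[W_\lambda]_+}-\sqrt{\lambda[W_1]_+}\Big).
$$

Almost everywhere on $\{W_0>0\}$, both factors are positive. On $\{W_0\le0<W_1\}$, both are almost everywhere nonpositive. On $\{W_1\le0\}$, the second factor vanishes. The integral of the product is therefore positive. By (8) and $\kappa(a^*,r^*)=0$, this integral equals $\pi r_\lambda^2\,\kappa(a_\lambda,r_\lambda)$.

Moreover,

$$
\frac{d r_\lambda^2}{d\lambda}\ge r^{*2}-r_0^2-(a^*-a_0)^2\ge2r_0(r^*-r_0)>0 .
$$

So $\hat a(r_\lambda)=a_\lambda$ defines a Lipschitz function on $[r_0,r^*]$. For $r<r_0$ take $\hat a(r)=a_0$. The integral in (8) is then supported where $F_1'>2$. ∎

**Lemma 2.** *If $y\ne0$ in the state $S$, then $S\rightsquigarrow B_\phi$, where $e^{i\phi}=-y/|y|$.*

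*Proof.* After a rotation, the initial value of $y$ is $-Y$ with $Y>0$. Fix $r\in(0,r^*)$. Let $p_r,q_r$ be the gains at $(\hat a(r),r)$, and put $G=p_r/\tau_E-q_r/\tau_I$. Lemma 1 gives $p_r-q_r>1$, and hence $G>0$.

*Step 1: reversal.* Silence the network for a time $n$. As $n\to\infty$, the state tends to zero and $e^{n/\tau_I}(b,w)\to(Y,\tau_IY)$. For large $n$, therefore, $|b|<r$ and both $b$ and $w$ lie in a sector

$$
\Sigma_n=\{z\ne0:\ |\operatorname{Im}z|\le\varepsilon_n\operatorname{Re}z\},\qquad \varepsilon_n\to0 .
$$

*Step 2: growth.* Apply $a=\hat a(|b|)$ as long as $0<|b|<r$. The drive is bounded, so the state is bounded uniformly in time and in $n$.

Since $\kappa>0$, system (7) is cooperative. Hence $b$ and $w$ remain in $\Sigma_n$, and $\operatorname{Re}w$ increases. If $\bar\nu>0$ is an upper bound for $\nu$, then

$$
\tau_E\tau_I\operatorname{Re}\dot b\ge\operatorname{Re}w-\bar\nu\operatorname{Re}b .
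$$

So $\operatorname{Re}b$ stays above a positive constant, which depends on $n$. If $|b|$ never reached $r$, then $\kappa$ would also stay above a positive constant. This would force $\operatorname{Re}w\to\infty$, contradicting boundedness.

Let $S_n$ be the state when $|b|$ first equals $r$, and let $S_\infty$ be a limit point of the $S_n$. Then $S\rightsquigarrow S_\infty$, and $S_\infty$ has three properties.

- It has $b=r$ and $w$ real. Since $\tau_E\ne\tau_I$, both $x$ and $y$ are real.
- It has $y\ge0$. Indeed, during growth $\tau_I\operatorname{Re}\dot y\ge-\operatorname{Re}y$, so $\operatorname{Re}y\ge-Ye^{-n/\tau_I}$.
- It has $G\ge1/\tau_E+\delta y/r$. This follows from (6), because $d|b|/dt\ge0$ at each $S_n$.

*Step 3: settling.* From $S_\infty$, use the mixed drive $\sigma\mathcal F(\hat a(r),b)$ with

$$
\sigma=\frac1G\Big(\frac1{\tau_E}+\frac{\delta y}{r}\Big).
$$

By (6), with gains $\sigma p_r$ and $\sigma q_r$, this choice keeps $b=r$. Using $\tau_I\dot y=-y+\sigma q_rr$ and $G-\delta q_r=(p_r-q_r)/\tau_E$, we find

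$$
\tau_E\tau_IG\,\dot\sigma=1-(p_r-q_r)\sigma .
$$

By Step 2, $\sigma$ starts in $(0,1]$. It converges monotonically to $1/(p_r-q_r)\in(0,1)$, so the mixture is admissible at all times. Consequently

$$
S\rightsquigarrow\frac{\mathcal F(\hat a(r),r)}{p_r-q_r}.
$$

As $r\uparrow r^*$, the right side tends to $\mathcal F(a^*,r^*)=B_0$. ∎

**Proof of Theorem 2.** Necessity in part 1 follows from conservation of the span.

For sufficiency, first suppose that $y=0$ and $b\ne0$. Since $g_I$ is not constant, some $a$ has $q(a,|b|)>0$. Applying it briefly makes $y$ a positive multiple of the initial $b$. In particular, from $B_\psi$ we can always reach a state in which $y$ is a positive multiple of $e^{i\psi}$. Lemma 2 then gives

$$
B_\psi\rightsquigarrow B_{\psi+\pi}\qquad\text{for all }\psi. \tag{9}
$$

If the span is a line, we arrange that $y\ne0$. Lemma 2 gives one of the two bumps on that line, and (9) gives the other.

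If the span is the plane, $y$ never vanishes. We claim that some reachable state has $y\in\mathbb Re^{i\phi}$. Otherwise $\operatorname{Im}(e^{-i\phi}y)$ would keep its initial sign along every trajectory. It could then not have the opposite sign anywhere in the closure of the reachable set. But that closure contains $B_\psi$ with $e^{i\psi}=-y(0)/|y(0)|$, and hence a state in which $y$ is a positive multiple of $-y(0)$. This proves the claim. Lemma 2 and (9) now give $B_\phi$.

For part 2, use (9) to bring $B_0$ close to $B_\pi$, and then set $u=0$. By stability, the network converges to a bump near $B_\pi$. Since $x$ and $y$ remain real, that bump is $B_\pi$. ∎

### Excitatory inputs

**Proof of Theorem 3.** Put $A_X=J_0^X\beta_X/\tau_X$ and consider

$$
\dot\xi=-\xi/\tau_E+A_E\alpha,\qquad \dot\eta=-\eta/\tau_I+A_I\alpha,\qquad \xi(0)=\eta(0)=0 .
$$

We first find a time $T$ and a piecewise continuous $\alpha$ on $[0,T]$ such that

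$$
\inf\alpha>0,\qquad \inf(\alpha-\xi+\eta)>0,\qquad \eta(T)>\xi(T)>0. \tag{10}
$$

Take $\alpha=1$ for a time short enough that $\xi<1/2$. Afterwards take $\alpha=[\xi-\eta]_++\varepsilon\xi$. Both variables remain positive, and $s=\eta/\xi$ obeys

$$
\dot s=\delta s+(A_I-A_Es)\big([1-s]_++\varepsilon\big).
$$

For $\varepsilon=0$, the right side is positive at $s=0$ and at $s=1$. For $0<s<1$, the Cauchy–Schwarz inequality and (4) show that it equals

$$
s(1-s)\Big(\frac\delta{1-s}+\frac{A_I}s-A_E\Big)\ge s(1-s)\Big(\big(\sqrt\delta+\sqrt{A_I}\big)^2-A_E\Big)>0 .
$$

For small $\varepsilon>0$ it is therefore still positive on $[0,1]$. So $s$ exceeds one in finite time, which gives (10).

Now start at $B_0$ and prescribe $a=U\alpha(t)$ on $[0,T]$. If the TFs are replaced by their affine high-input branches, the resulting $x(t)$ and $y(t)$ do not depend on $U$. For large $U$ all inputs do lie on those branches, so this is the true solution. Also, $x_0-U\xi$ and $y_0-U\eta$ do not depend on $U$. Hence

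$$
u=U(\alpha-\xi+\eta)+O(1)\ge0
$$

for large $U$. The state at time $T$ is

$$
\tilde S+U\big(\xi(T),\eta(T),0,0\big),
$$

where $\tilde S$ is independent of $U$ and its tuned currents span $\mathbb R$.

By Theorem 2 and stability, a bounded input $\tilde u$ of finite duration makes the trajectory from $\tilde S$ converge to $B_\pi$. Reset the time to zero and apply

$$
u(t)=\tilde u(t)+U\big(\eta(T)e^{-t/\tau_I}-\xi(T)e^{-t/\tau_E}\big).
$$

In (2), the added term exactly cancels the freely decaying surplus in $x_0-y_0$. Thus $a$ and $b$ are the same as on the trajectory from $\tilde S$, and the state converges to $B_\pi$.

The added term is at least $U(\eta(T)-\xi(T))e^{-t/\tau_I}$, so $u\ge0$ for large $U$. Finally, set $u=0$ after a sufficiently late time. By stability and conservation of the span, the limit is still $B_\pi$. ∎

### Square pulses

**Proof of Theorem 4.**

*The network.* Choose time units with $\tau_E=1$ and $\tau_I=\rho>1$. We will choose, in this order, a small $\gamma>0$, a small $\varepsilon>0$ and a large $\bar a$. Set

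$$
q_0=\frac{1-\gamma\varepsilon}{\rho-1},\qquad p_0=q_0+1-\varepsilon^2,\qquad J=\frac{2\rho}{\rho-1},\qquad D=1+2\rho,
$$

$$
J_0^E=J,\quad J_0^I=\rho J,\quad J_1^E=2p_0,\quad J_1^I=2q_0,\quad C=D\bar a,\quad U=7D,
$$

$$
g_E(I)=[I]_++\frac{6\varepsilon^2}{p_0}[I-\bar a-1]_+,\qquad g_I(I)=[I]_++\frac{6\varepsilon^2}{q_0}[I-\bar a-2]_+ .
$$

Then $J_0^X>J_1^X>0$. Until the last step we replace the terms $[I]_+$ by $I$. We start at $\phi=0$, so the tuned variables are real.

Let $z=(x_0-J\bar a,\ y_0-\rho J\bar a)$, $v=w/\varepsilon$ and $h=a-\bar a=u+z_1-z_2$. Since $\nu=\gamma\varepsilon+O(\varepsilon^2)$, the equations become

$$
\dot z=Lz+Ju\binom11+\varepsilon^2N(h,b),\qquad L=\begin{pmatrix}J-1&-J\\ J&-J-1/\rho\end{pmatrix},
$$

$$
\rho\dot b=\varepsilon(v-\gamma b)+\varepsilon^2R(h,b),\qquad \dot v=\varepsilon\,k(h,|b|)\,b, \tag{11}
$$

where, by (8),

$$
k(h,r)=-1+\frac{12}\pi\int_{(1-h)/r}^{(2-h)/r}\sqrt{[1-\ell^2]_+}\;d\ell .
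$$

The matrix $L$ is stable, having trace $-1-1/\rho$ and determinant $D/\rho$. The functions $N$, $R$ and $kb$ are linear combinations of $b$ and of Fourier coefficients of $[h+b\cos\theta-T]_+$, $T=1,2$. They are globally Lipschitz, uniformly for small $\varepsilon$. They are $C^1$ except at $(h,b)=(1,0)$ and $(2,0)$. Nothing in (11) depends on $\bar a$.

*The limit equation.* Use the slow time $s=\varepsilon t$, and fix the pulse duration in this time. Stability of $L$ and Gronwall's inequality keep the solutions bounded on bounded $s$-intervals, uniformly in $\varepsilon$. So $z$ differs by $O(\varepsilon^2)$ from the solution of its linear part, whose steady state has $h=u/D$. Hence $h-u/D\to0$ in $L^1(ds)$, and $z$ tends to its steady value away from the switching times.

A second application of Gronwall's inequality shows that $(b,v)$ converges uniformly on bounded intervals to the solution of

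$$
\rho b''+\gamma b'=k(h,|b|)\,b,\qquad v=\rho b'+\gamma b. \tag{12}
$$

Here $h=7$ during the pulse and $h=0$ afterwards.

*The three wells.* The function $k(0,r)$ equals $-1$ for $r\le1$ and tends to $-1$ at infinity. Its derivative is positive on $(1,\sqrt5)$ and negative beyond $\sqrt5$. Also,

$$
k(0,2)=1-\frac{3\sqrt3}{2\pi}>0,\qquad k(0,r)\le-1+\frac{12}{\pi r}.
$$

It therefore has exactly two zeros $r_u<r_s<4$, both simple.

For $h=0$, equation (12) describes damped motion in the even, coercive potential $P(b)=-\int_0^bk(0,|\ell|)\,\ell\,d\ell$. This potential has nondegenerate minima at $0$ and $\pm r_s$, and maxima at $\pm r_u$. The energy $\rho b'^2/2+P(b)$ decreases at rate $\gamma b'^2$, so every orbit converges to an equilibrium. Let $\Omega_+$, $\Omega_0$ and $\Omega_-$ be the sets of initial conditions whose limits are positive, zero and negative.

We claim that every path from $\Omega_+$ to $\Omega_-$ meets $\Omega_0$. By symmetry and connectedness, it suffices to show that each point of $\Omega_+$ has a neighborhood disjoint from $\Omega_-$. This is clear if its limit is $r_s$.

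Suppose that its limit is $r_u$. All sufficiently close orbits then have, at some time, $b>r_u/2$ and energy as close to $P(r_u)$ as we wish. If one of them belonged to $\Omega_-$, it would subsequently cross $[-r_u/2,r_u/2]$ while keeping an energy of at least $P(r_u)$. Its speed there would be at least $c=\sqrt{2(P(r_u)-P(r_u/2))/\rho}$. It would lose at least $\gamma cr_u$ of energy in the crossing, which is impossible. This proves the claim.

*The pulse.* We have $k(7,r)=-1$ for $r\le5$. Starting from rest at $r_s$, the motion during the pulse is therefore $\rho b''+\gamma b'+b=0$. Its turning points are

$$
s_j=\frac{2\pi\rho j}{\sqrt{4\rho-\gamma^2}},\qquad b(s_j)=(-1)^jr_s\,e^{-\gamma s_j/2\rho}.
$$

Fix $\gamma$ so small that $|b(s_j)|>r_u$ for $0\le j\le2n$. A particle released at or near time $s_j$ is trapped in the well at $(-1)^jr_s$. By the claim, some release time between $s_j$ and $s_{j+1}$ leads to $0$. This gives the required sequence of outcomes for (12).

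*Persistence for $\varepsilon>0$.* Consider four sinks of the limit problem: $b=0,\pm r_s$ for $u=0$, and $b=0$ for $u=U$. Divide the equations for $\zeta=(b,v)$ in (11) by $\varepsilon$. At $\varepsilon=0$, the Jacobian at each sink is then block triangular, with two stable diagonal blocks. The implicit function theorem gives a nearby equilibrium for small $\varepsilon$. The equilibria near $b=0$ are homogeneous, by local uniqueness and the symmetry $\zeta\mapsto-\zeta$.

Let $\Delta z$ and $\Delta\zeta$ be the deviations from one of these equilibria. Let $Q$ be the sum of quadratic Lyapunov forms for the two blocks, each normalized to have derivative $-2|\cdot|^2$ under its block. On a ball of radius independent of $\varepsilon$,

$$
\dot Q\le-|\Delta z|^2-\varepsilon|\Delta\zeta|^2+c'\varepsilon|\Delta z||\Delta\zeta|,
$$

with $c'$ independent of $\varepsilon$. The right side is negative definite for small $\varepsilon$. Each equilibrium is thus exponentially stable in the real subspace, and attracts a ball of fixed radius.

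At the bumps, imaginary perturbations have eigenvalues $0$ and $-\nu/\rho<0$, by (7). At the homogeneous state they obey the same equations as the real tuned perturbations. This proves part 1.

For each of the finitely many durations selected above, the limit trajectory enters the appropriate attracting ball in finite slow time. The true trajectory does the same when $\varepsilon$ is small. Basins are open, so each outcome persists on an interval of durations. This proves part 2.

The same argument shows that, under sustained input $U$, the bump converges to the driven homogeneous equilibrium. It also shows that this equilibrium lies in the open basin of the undriven one. This proves part 3.

*The firing threshold.* Shrink the intervals of durations if necessary, and take the long pulses sufficiently long. All the trajectories used then lie in one bounded set, independent of $\bar a$. For large $\bar a$, the input $I=\bar a+h+b\cos\theta$ is positive on a neighborhood of this set. Replacing $[I]_+$ by $I$ has therefore changed none of these trajectories. ∎

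### Mixed synaptic currents

**Proof of Theorem 5.** We start at $B_0$, so all variables are real. Now $x=\sum_jx_j$, with $\tau_j\dot x_j=-x_j+f_jpb$. Put

$$
d_j=\frac1{\tau_I}-\frac1{\tau_j},\qquad \chi=\sum_jd_jx_j,\qquad \Gamma=\sum_j\frac{f_jd_j}{\tau_j}=K(0)\Big(\frac1{\tau_I}-\frac1{\tau_{\rm eff}}\Big).
$$

Differentiation gives

$$
\dot b=\Big(K(0)p-\frac{q+1}{\tau_I}\Big)b+\chi,\qquad \dot\chi=-\frac\chi{\tau_I}+\sum_jd_j^2x_j+\Gamma pb. \tag{13}
$$

If $\Gamma\ge0$, the system for $b$, $\chi$ and the $x_j$ is cooperative. At the bump, $b>0$, $x_j=f_jx^*>0$ and

$$
\chi=\tau_Ix^*\Big(\Gamma+\sum_jf_jd_j^2\Big)\ge0 .
$$

Hence $b$ remains positive, which proves the first assertion.

Now let $\Gamma<0$. We first treat $p(t),q(t)\ge0$ as free bounded controls, and afterwards choose TFs that realize them.

*Reversal.* Take $p$ constant and $q=\tau_IK(0)p$. Use the time $s=\sqrt p\,t$ and the variables $b$, $\chi/\sqrt p$ and $x_j/\sqrt p$. As $p\to\infty$, the coefficients and initial data of this linear system converge. In the limit, $b''=\Gamma b$, $b(0)=r^*$ and $b'(0)=0$. So $b$ becomes negative for some finite $p$.

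*Settling.* Reset the time at such a moment, and reverse the signs of all tuned variables, so that $b(0)>0$. Choose $\lambda>0$ smaller than $1/\tau_I$ and every $1/\tau_j$. Prescribe

$$
b(t)=r^*+(b(0)-r^*)e^{-t/\tau_I},\qquad pb=x^*+Me^{-\lambda t}.
$$

This determines the $x_j$ and $y=x-b$, which converge to $f_jx^*$ and $y^*$. The required inhibitory gain satisfies

$$
qb=y+\tau_I\dot y=y^*+O(e^{-\lambda t})+M\Big[(1-\lambda\tau_I)\int_0^tK(t')e^{-\lambda(t-t')}dt'+\tau_IK(t)\Big],
$$

where the $O$-term is independent of $M$. The bracket multiplied by $e^{\lambda t}$ is continuous and positive, and it has a positive limit. Thus $q\ge0$ for large $M$. Both gains are bounded, because $b$ is bounded away from zero.

*Choice of TFs.* Choose two disjoint intervals of length greater than $2\sup|b|$, the supremum being over both stages. Place them above the prescribed input level and above $a^*+r^*+1$. Modify the TFs above these levels so that $g_E$ has slope $\Lambda$ and $g_I$ is constant on the first interval, and the reverse holds on the second.

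At the two midpoints the gains are $(J_1^E\Lambda/2,\,0)$ and $(0,\,J_1^I\Lambda/2)$. For large $\Lambda$, mixing these two levels with silence produces the required $p(t)$ and $q(t)$.

The uniform currents stay bounded. In the original signs, therefore, $B_0\rightsquigarrow S'$ for a state $S'$ whose tuned variables are those of $B_\pi$. Holding $a=a^*$ from $S'$ keeps these variables fixed while the uniform currents relax to their bump values. Hence $B_0\rightsquigarrow B_\pi$. The TFs are unchanged near the inputs used by the bump, so it is still stable. An inverting input follows as in Theorem 2. ∎
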